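\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A Short Proof of the Min-Max Leave-One-Out Regret under Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fogel and Feder showed that the min-max leave-one-out regret of the multinomial class over $m$ symbols is $\frac{m-1}{N}+o(\frac1N)$. We replace their inductive converse by one application of the non-negativity of relative entropy. The proof takes a few lines and gives the exact value, $\log(1+\frac{m-1}{N})$, for every $N$ and $m$. We also give short proofs of their upper and lower bounds $\frac{d\log N}{N}+o(\frac{\log N}{N})$ for classes of VC dimension $d$. Our upper bound allows repeated features, and its remainder is $O(\frac{\log\log N}{N})$. We show that this order cannot be improved in general.
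\end{abstract}

\section{Introduction}
In batch learning with log-loss, a learner sees a training set, assigns probabilities to a test outcome, and pays minus the logarithm of the probability it gave to the true value. When the data is an individual sequence, there is no distribution over which to average this loss. Fogel and Feder \cite{FF} average over the choice of the test example: each of the $N$ outcomes is hidden in turn and predicted from the others. The regret is the excess of this average loss over that of the best hypothesis in a given class.

Their main result for the multinomial class is a converse: no learner has worst-case regret below $\frac{m-1}{N}+o(\frac1N)$. Its proof is an induction on the number of rare letters in the sequence. Each step solves a constrained optimization problem and expands the solution asymptotically, and a nonlinear recursion then has to be shown to diverge.

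We prove the theorem without these steps. Laplace's add-$1$ rule has the same regret on every sequence. It is also the true conditional law of each outcome given all the others, under a suitable distribution on sequences. No learner can beat it on average under that distribution, so no learner can beat it in the worst case.

We also treat the other principal result of \cite{FF}, the rate $\frac{d\log N}{N}$ for classes of VC dimension $d$. Apart from elementary inequalities, the only outside result used in this paper is the Sauer--Shelah lemma.

\section{Previous Works}

\subsection{Universal Prediction}
Equalizers and Bayesian mixtures are the usual tools for min-max problems in sequential prediction; see \cite{MF}. For instance, the normalized maximum likelihood of Shtarkov \cite{Sht} is optimal because its regret is constant. In decision theory, a Bayes rule with constant risk is min-max \cite{HL}. Our main proof is an instance of this classical principle. The distribution it uses is also classical: it is the Bayes--Laplace mixture, or the law of P\'olya's urn. What we add is the observation that together they solve the leave-one-out problem exactly.

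\subsection{Batch Learning}
The upper bound for the add-$1$ rule is due to Forster and Warmuth \cite{FW} for two letters and to Braess et al.\ \cite{BFSS} in general; see also \cite{MG} for its stochastic counterpart. For two letters, \cite{FF23} showed that the optimal learner is an equalizer and found the value $\frac1N-\frac1{2N^2}$ numerically. The only earlier proof of the converse that we know of is the one in \cite{FF}.

Recent leave-one-out bounds for individual samples include the multiplicative oracle inequalities of Qian and Xu \cite{QX}, and the bounds of H{\o}gsgaard, Rebeschini and Wegel \cite{HRW} and of Gao and Qian \cite{GQ} for bounded losses. Here the loss is unbounded and the loss of the best hypothesis has coefficient one.

Our learner for VC classes is assembled from known parts. As in \cite{FF}, it has one add-$1$ expert for each partition of the features. It combines them by a progressive mixture \cite{YB,Cat}. It discards the first rounds, a device known as suffix averaging, which \cite{ACSZ} uses and traces to Haussler, Littlestone and Warmuth. Leave-one-out loss was used to control prediction in a random order in \cite{KKM}.

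\section{Contributions and Paper Outline}
We consider three settings from \cite{FF}.
\begin{enumerate}
\item \emph{The multinomial case.} Theorem~\ref{t:main}, our main result, gives the exact min-max regret and the unique optimal learner. It contains both the converse \cite[Thm.~2]{FF} and the equalizer theorem \cite[Thm.~1]{FF}.
\item \emph{Deterministic classes.} Theorem~\ref{t:lower} obtains the lower bound \cite[Thm.~7]{FF} by double counting.
\item \emph{Probabilistic classes.} Theorem~\ref{t:upper} proves the upper bound $\frac{d\log N}{N}+o(\frac{\log N}{N})$ given in the abstract and conclusions of \cite{FF}. The statement of \cite[Thm.~9]{FF} has the smaller remainder $o(\frac1N)$. We do not prove that version, and Theorem~\ref{t:sharp} shows that it is false in general.
\end{enumerate}
Section~\ref{s:def} defines the problem, Sections~\ref{s:mult}--\ref{s:prob} take up the three settings, and Section~\ref{s:conc} concludes. The proofs are in the appendix.

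\section{Formal Problem Definition and Notations}\label{s:def}
Fix features $x^N=(x_1,\dots,x_N)$ and the alphabet $\{0,\dots,m-1\}$, where $m\ge2$. A learner $q$ specifies, for each index $t$, a distribution $q_t(\cdot\mid y^{N\setminus t})$ that may depend on all the features and on all the outcomes except $y_t$. For a class $\{p_\theta(y\mid x):\theta\in\Theta\}$, let
\[
R_{loo}(y^N,q)=\sup_{\theta\in\Theta}\frac1N\sum_{t=1}^N\log\frac{p_\theta(y_t\mid x_t)}{q_t(y_t\mid y^{N\setminus t})},
\qquad
R^*_{loo}=\min_q\max_{y^N}R_{loo}(y^N,q).
\]
Hypotheses that give $y^N$ probability zero are ignored, as are sequences that have probability zero under every hypothesis.

Our lower bounds allow the learner to use the index $t$ and the order of the examples. The learners in our upper bounds use only $x_t$ and the unordered training set. The results therefore hold under either convention.

\subsection{Notations}
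Logarithms are natural, and $[N]=\{1,\dots,N\}$. The relative entropy $D(p\|q)=\sum_jp(j)\log\frac{p(j)}{q(j)}$ is non-negative and vanishes only when $p=q$. In asymptotic statements, $m$ and $d$ are fixed.

\section{Multinomial Case}\label{s:mult}
\textbf{Setting:} There are no features, and $\Theta$ consists of all distributions on the $m$ letters.

\textbf{Notation:} Let $v_j$ and $e_j$ count the letter $j$ in $y^N$ and in $y^{N\setminus t}$, respectively. The best hypothesis for $y^N$ is its empirical distribution $(v_j/N)_j$. The add-$1$ rule is
\[
q^+(j\mid y^{N\setminus t})=\frac{e_j+1}{N+m-1}.
\]

\textbf{Main Result:}
\begin{theorem}\label{t:main}
For all $N\ge1$ and $m\ge2$,
\[
R^*_{loo}=\log\Big(1+\frac{m-1}{N}\Big).
\]
The add-$1$ rule has exactly this regret on every sequence, and it is the only min-max optimal learner.
\end{theorem}

The proof averages the regret over sequences weighted by $\prod_jv_j!$. Placing the letter $j$ in the hidden position multiplies the weight of the training set by $e_j+1$, which is the numerator of the add-$1$ rule.

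\textbf{Discussion:} Expanding the logarithm gives
\[
R^*_{loo}=\frac{m-1}{N}-\frac{(m-1)^2}{2N^2}+O(N^{-3}).
\]
The first term is the theorem of \cite{FF}. The second confirms the value proposed as an open question there, and agrees with the numerical finding of \cite{FF23}.

\section{Deterministic Hypothesis Classes}\label{s:det}
\textbf{Setting:} In the ``$d$-unique-values'' class of \cite{FF}, the features lie in $[0,1]$ and the outcomes are binary. A hypothesis $\theta\in[0,1]^d$ predicts $y=1$ with certainty if $x\in\{\theta_1,\dots,\theta_d\}$, and $y=0$ with certainty otherwise. On distinct features it realizes exactly the sequences with at most $d$ ones, so its VC dimension is $d$.

\textbf{Results:}
\begin{theorem}\label{t:lower}
For this class, with $d\ge1$ and $N\ge\max(d,3)$ distinct features,
\[
R^*_{loo}\ge\frac dN\log\frac{N-d+1}{d\log N}=\frac{d\log N}{N}-O\Big(\frac{\log\log N}{N}\Big).
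\]
\end{theorem}

The proof uses only the sequences with $d-1$ ones and those with $d$ ones. The former force the probability of one more $1$ to be small, and the latter force it to be large.

\section{Probabilistic Hypothesis Classes}\label{s:prob}
\textbf{Setting:} Let $\mathcal G$ be a family of maps from the feature space to $\{0,1\}$, of VC dimension $d$. Each map splits the features into two groups. A hypothesis $\theta=(g,p_0,p_1)$ consists of a map $g\in\mathcal G$ and two distributions on the alphabet, and $p_\theta(y\mid x)=p_{g(x)}(y)$. Binary deterministic classes are a special case.

Let $K$ be the number of distinct vectors $(g(x_1),\dots,g(x_N))$ with $g\in\mathcal G$. The Sauer--Shelah lemma \cite{Sau,She} states that $K\le\sum_{i\le d}\binom Ni$. In particular, $K\le(N+1)^d$.

\textbf{Results:}
\begin{theorem}\label{t:upper}
For every $x^N$, with or without repetitions, and every integer $1\le n<N$,
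\begin{equation}\label{e:upper}
R^*_{loo}\le\frac{\log K+2(m-1)\log(N/n)}{N-n}.
\end{equation}
Consequently,
\[
R^*_{loo}\le\frac{d\log N+2(m-1)\log\log N+O(1)}{N}.
\]
\end{theorem}

The learner runs a sequential mixture of add-$1$ experts over the examples in a random order, and averages over the order. Finding the best partition costs $\log K$ in total. Learning $p_0$ and $p_1$ costs $2(m-1)/k$ in round $k$, and skipping the first $n$ rounds keeps this cost out of the leading term.

A term of order $\log\log N$ is unavoidable in general.
\begin{theorem}\label{t:sharp}
For every $m\ge6$ there is a class of the above form with $d=1$ such that, for infinitely many $N$ and suitable distinct features $x^N$,
\[
R^*_{loo}\ge\frac{\log N+\big(\frac{m-5}{2}-o(1)\big)\log\log N}{N}.
\]
\end{theorem}

\textbf{Discussion:} Theorem~\ref{t:sharp} is not needed for the other results. It rules out both the remainder $o(\frac1N)$ in the statement of \cite[Thm.~9]{FF} and the remainder $O(\frac1N)$ reached in its proof. That proof applies a sequential regret bound to experts that see all the other outcomes. The loss of such an expert at an index $i<t$ depends on $y_t$, so weights built from these losses are not available when $y_t$ is hidden. Our experts see only the outcomes that come earlier in the random order.

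\section{Conclusions and Future Work}\label{s:conc}
The multinomial leave-one-out problem has an exact solution, because the add-$1$ rule is both an equalizer and a Bayes rule. For VC classes, the rate $\frac{d\log N}{N}$ follows from double counting and a mixture in random order. The features need not be distinct, which answers another question of \cite{FF}. We have not determined the best coefficient of $\log\log N$ in Theorem~\ref{t:upper}, or whether that term can be removed when $m\le5$.

\appendices
\section{Proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
\textbf{The regret of $q^+$ is constant.} If $y_t=j$, then $e_j+1=v_j$. So $q^+$ gives $y_t$ the probability $v_j/(N+m-1)$, while the best hypothesis gives it $v_j/N$. Hence, for every $y^N$,
\begin{equation}\label{e:const}
R_{loo}(y^N,q^+)=\log\frac{N+m-1}{N}.
\end{equation}

\textbf{No learner does better.} Draw $Y^N$ with probability proportional to $\prod_jv_j!$. Given $Y^{N\setminus t}$, the completion $Y_t=j$ has weight $(e_j+1)\prod_ie_i!$. The conditional law of $Y_t$ is therefore $q^+(\cdot\mid Y^{N\setminus t})$. For any learner $q$, by \eqref{e:const},
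\begin{align*}
\max_{y^N}R_{loo}(y^N,q)-\log\frac{N+m-1}{N}
&\ge\E\big[R_{loo}(Y^N,q)-R_{loo}(Y^N,q^+)\big]\\
&=\frac1N\sum_{t=1}^N\E\,D\big(q^+(\cdot\mid Y^{N\setminus t})\,\big\|\,q_t(\cdot\mid Y^{N\setminus t})\big)\ \ge\ 0.
\end{align*}
Every sequence has positive probability, so the last inequality is strict unless $q=q^+$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{t:lower}]
Fix a learner, and let $\rho$ be its largest total loss on a sequence with at most $d$ ones. Its worst-case regret is $\rho/N$. We may assume $\rho\le d\log N$, since otherwise the bound already holds.

For $A\subset[N]$ with $|A|=d-1$ and $t\notin A$, let $r(A,t)$ be the probability given to $y_t=1$ when the other ones are exactly at $A$. The sequence whose ones are at $A$ gives
\[
\sum_{t\notin A}r(A,t)\le-\sum_{t\notin A}\log\big(1-r(A,t)\big)\le\rho.
\]
For $|B|=d$, the sequence whose ones are at $B$ gives $\prod_{t\in B}r(B\setminus\{t\},t)\ge e^{-\rho}$. By the AM--GM inequality,
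\[
\sum_{t\in B}r(B\setminus\{t\},t)\ge d\,e^{-\rho/d}.
\]
Sum the first display over $A$ and the second over $B$. The left sides agree, so $\binom Nd d\,e^{-\rho/d}\le\binom N{d-1}\rho$. Thus $N-d+1\le\rho\,e^{\rho/d}\le(d\log N)\,e^{\rho/d}$, and taking logarithms completes the proof.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{t:upper}]
\textbf{The learner.} Identify maps in $\mathcal G$ that agree on $x^N$, so that $|\mathcal G|=K$. Let $\sigma$ be a uniformly random permutation of $[N]$. In round $k$, expert $h\in\mathcal G$ predicts $y_{\sigma_k}$ by the add-$1$ rule trained on the earlier examples in the same group:
\[
a_{h,k}(j)=\frac{1+\#\{i<k:\ h(x_{\sigma_i})=h(x_{\sigma_k}),\ y_{\sigma_i}=j\}}{m+\#\{i<k:\ h(x_{\sigma_i})=h(x_{\sigma_k})\}}.
\]
Set $W_{h,n}=1$, and for $n<k\le N$ define
\[
\mu_k=\frac{\sum_hW_{h,k-1}\,a_{h,k}}{\sum_hW_{h,k-1}},\qquad W_{h,k}=W_{h,k-1}\,a_{h,k}(y_{\sigma_k}).
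\]
Let $\kappa$ be uniform on $\{n+1,\dots,N\}$ and independent of $\sigma$, and put $q_t=\E[\mu_\kappa\mid\sigma_\kappa=t]$. The distribution $\mu_k$ uses only the outcomes at $\sigma_1,\dots,\sigma_{k-1}$. Hence $q_t$ does not depend on $y_t$, and $q$ is a valid learner.

\textbf{The regret.} Fix $y^N$ and a hypothesis $\theta=(g,p_0,p_1)$, and write $\pi_t=p_\theta(y_t\mid x_t)$. Given the set $T=\{\sigma_1,\dots,\sigma_k\}$, the index $\sigma_k$ is uniform on $T$, and expert $g$ predicts it from the rest of its group in $T$. By \eqref{e:const}, the total leave-one-out regret of the add-$1$ rule on a group of size $s\ge1$, against any fixed distribution, is at most $s\log(1+\frac{m-1}{s})\le m-1$. There are at most two groups, so
\begin{equation}\label{e:round}
\E\log\frac{\pi_{\sigma_k}}{a_{g,k}(y_{\sigma_k})}\le\frac{2(m-1)}{k}.
\end{equation}
The probabilities assigned by the mixture telescope:
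\begin{equation}\label{e:tele}
\prod_{k=n+1}^N\mu_k(y_{\sigma_k})=\frac1K\sum_hW_{h,N}\ge\frac1K\prod_{k=n+1}^Na_{g,k}(y_{\sigma_k}).
\end{equation}
Since $\sigma_\kappa$ is uniform on $[N]$, Jensen's inequality, followed by \eqref{e:tele} and \eqref{e:round}, gives
\[
\frac1N\sum_{t=1}^N\log\frac{\pi_t}{q_t(y_t)}
\le\E\log\frac{\pi_{\sigma_\kappa}}{\mu_\kappa(y_{\sigma_\kappa})}
\le\frac1{N-n}\Big(\log K+\sum_{k=n+1}^N\frac{2(m-1)}k\Big).
\]
This proves \eqref{e:upper}, because $\sum_{k=n+1}^N\frac1k\le\log\frac Nn$. For the second claim, take $n=\lceil N/\log N\rceil$. Then $N/n\le\log N$ and $\frac{N}{N-n}=1+O(\frac1{\log N})$, while $\log K\le d\log(N+1)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{t:sharp}]
\textbf{The class.} Let the features be pairs of positive integers, and let $g_i$ be the indicator that the first coordinate equals $i$. These maps have disjoint nonempty supports, so $\mathcal G=\{g_1,g_2,\dots\}$ has VC dimension $1$. Allow all $p_0$ and $p_1$. Take as features the $N=Lb$ points of $[L]\times[b]$, which form $L$ blocks of size $b\ge3$. We choose $L$ below.

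Let the outcomes be independent and uniform. Every learner then has expected total loss at least $N\log m$. Let $Z_i$ be the logarithm of $m^b$ times the maximal multinomial likelihood of block $i$. The $Z_i$ are i.i.d.\ and lie in $[0,b\log m]$. The hypothesis with map $g_i$, uniform $p_0$, and $p_1$ fitted to block $i$ has total loss $N\log m-Z_i$. Therefore
\begin{equation}\label{e:max}
NR^*_{loo}\ge\E\max_{i\le L}Z_i.
\end{equation}

\textbf{One block.} Grouping the outcomes of a block by their letter counts gives
\[
\E e^{Z_1}=\sum_{v_0+\dots+v_{m-1}=b}\frac{b!}{\prod_jv_j!}\prod_j\Big(\frac{v_j}{b}\Big)^{v_j},
\]
where $0^0=1$. By Stirling's bounds, $b!\ge\sqrt b\,(b/e)^b$, and $r!\le e\sqrt b\,(r/e)^r$ for $0\le r\le b$. So each term is at least $e^{-m}b^{-(m-1)/2}$. There are $\binom{b+m-1}{m-1}\ge b^{m-1}/(m-1)!$ terms, and hence
\[
\frac{e^{-m}}{(m-1)!}\,b^{(m-1)/2}\le\E e^{Z_1}\le\sum_{z=0}^{\lfloor b\log m\rfloor}e^{z+1}\Pr(Z_1\ge z).
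\]
The last sum has $O(b)$ terms. For the index $z$ of its largest term, $\alpha=\Pr(Z_1\ge z)$ is positive and
\begin{equation}\label{e:z}
z\ge\log\frac1\alpha+\frac{m-3}{2}\log b-O(1).
\end{equation}

\textbf{Many blocks.} Take $L=\lceil(\log b)/\alpha\rceil$, so that $b\le N\le2b(\log b)/\alpha$. Then $\Pr(\max_iZ_i<z)\le e^{-\alpha L}\le1/b$. By \eqref{e:max} and \eqref{e:z},
\[
NR^*_{loo}\ge z\Big(1-\frac1b\Big)\ge z-\log m\ge\log N+\frac{m-5}{2}\log b-\log\log b-O(1).
\]
Finally, $\alpha>0$ implies $\alpha\ge m^{-b}$. Thus $\log N=O(b)$, and $\log b\ge\log\log N-O(1)$. Letting $b\to\infty$ proves the theorem.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{FF} Y.~Fogel and M.~Feder, ``Leave-one-out learning with log-loss,'' arXiv:2511.12718, 2025.
\bibitem{MF} N.~Merhav and M.~Feder, ``Universal prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{Sht} Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, 1987.
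\bibitem{HL} J.~L. Hodges and E.~L. Lehmann, ``Some problems in minimax point estimation,'' \emph{Ann. Math. Statist.}, vol.~21, 1950.
\bibitem{FW} J.~Forster and M.~K. Warmuth, ``Relative expected instantaneous loss bounds,'' \emph{J. Comput. Syst. Sci.}, vol.~64, 2002.
\bibitem{BFSS} D.~Braess, J.~Forster, T.~Sauer, and H.~U. Simon, ``How to achieve minimax expected Kullback--Leibler distance from an unknown finite distribution,'' in \emph{Algorithmic Learning Theory}, 2002.
\bibitem{MG} J.~Mourtada and S.~Ga\"iffas, ``An improper estimator with optimal excess risk in misspecified density estimation and logistic regression,'' arXiv:1912.10784, 2019.
\bibitem{FF23} Y.~Fogel and M.~Feder, ``Permutation invariant individual batch learning,'' in \emph{IEEE Information Theory Workshop}, 2023.
\bibitem{QX} J.~Qian and J.~Xu, ``Multiplicative oracle inequalities for transductive learning via level-set aggregation,'' arXiv:2603.02043, 2026.
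\bibitem{HRW} M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel, ``Aggregation with exponential weights is optimal in expectation,'' arXiv:2607.02247, 2026.
\bibitem{GQ} P.~Gao and J.~Qian, ``A minimax optimal leave one out bound for bounded losses,'' arXiv:2611.31972, 2026.
\bibitem{YB} Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{Cat} O.~Catoni, \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
\bibitem{ACSZ} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy, ``Optimal PAC bounds without uniform convergence,'' arXiv:2304.09167, 2023.
\bibitem{KKM} W.~Kot{\l}owski, W.~M. Koolen, and A.~Malek, ``Random permutation online isotonic regression,'' in \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{Sau} N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, 1972.
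\bibitem{She} S.~Shelah, ``A combinatorial problem; stability and order for models and theories in infinitary languages,'' \emph{Pacific J. Math.}, vol.~41, 1972.
\end{thebibliography}
\end{document}
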